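# Hybrid Feedback for Navigation in Unknown Planar Workspaces: A Sharp Tradeoff Between Memory and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a hybrid controller needs to navigate an unknown planar workspace robustly. The robot is a speed-limited single integrator that knows its position and senses obstacles within a finite radius. Workspaces are compact and smooth, with a fixed minimum feature size and no bound on their diameter. Their complexity is measured by the spirality $\sigma$, the largest net rotation of the boundary tangent, or of the line of sight to the destination, along a boundary arc. We prove that, with $K\ge4$ logic modes, the largest worst-case noise level that can be tolerated in all workspaces of spirality at most $\sigma$ is $\min\{1,K/\sigma\}$, up to absolute constants. In contrast, an explicit feedback with one scalar switching variable, which flows between jumps and has three reset values, achieves global asymptotic stability in every workspace with one fixed noise margin. The range of this variable is $O(\sigma)$, which is optimal at a fixed margin. The main tool is a quantitative form of Budach's labyrinth theorem: every $k$-state automaton is trapped by a maze whose walls turn by $O(k)$.

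## I. Introduction

This work concerns feedback laws that bring a robot to a destination from every initial condition, among obstacles discovered only on approach, and in the presence of noise. Obstacles rule out continuous time-invariant solutions [2], and discontinuous static feedback is vulnerable to arbitrarily small measurement errors [3]. The usual remedy is a switching variable, which makes the closed loop a hybrid system [4].

In synergistic hybrid feedback [5], this variable is an index in a finite set. Wang and Tayebi [1], [6] let it flow between jumps and keep only the set of reset values finite. In the navigation scheme of [1] it is a rotation angle, and it yields global asymptotic stability (GAS) around one known circular obstacle. Synergistic designs for several obstacles have since appeared [7]. Another family of controllers alternates between approaching the destination and following an obstacle [8], [9]. It handles unknown non-convex obstacles [9] by remembering where the obstacle was met, as bug algorithms do [10].

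Two questions remain. First, is a flowing switching variable provably more capable than a finite index? Second, well-posedness [4] gives some positive noise margin in each fixed workspace, but a robot in an unknown workspace needs one margin for a whole class. How large can that margin be? We answer the second question up to constants, and the answer settles the first.

The closest results come from labyrinth theory. Budach [11] showed that no finite automaton with a compass escapes all planar grid mazes; see also [12]. One counter suffices [13]. Pledge's algorithm [14] counts the robot's turning, and it has been adapted to point targets [15], [16] and to bounded errors [17]. When coordinates are known, one state bit suffices for routing on convex subdivisions, while the algorithms for general plane graphs use logarithmically many [18]. Budach's theorem does not apply directly to feedback control, because a robot knows its coordinates and can also store information in its position. Moreover, to our knowledge, earlier traps come with no turning bound that is linear in the number of states.

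For speed-limited single integrators in the planar workspaces of Definition 1, our contributions are the following.

1. With $K\ge4$ modes, the optimal margin over all workspaces of spirality at most $\sigma$ has order $\min\{1,K/\sigma\}$. A larger finite sensing radius does not change this order (Theorem 4).
2. One scalar flowing variable with three reset values gives GAS in every workspace, from every controller state, with an absolute margin (Theorem 1). At that margin its range has optimal order.
3. The limitation applies to every sensor-based controller with bounded internal state, with no continuity assumption on its data (Theorem 3).
4. Every $k$-state automaton has a trap whose walls turn by $O(k)$ (Proposition 1). The proof does not use Budach's theorem.

Section II states the problem, Section III constructs the controllers, and Section IV proves their optimality.

## II. Preliminaries

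### A. Notations and Definitions

We identify the plane with $\mathbb C$ and place the destination at $0$. The closed disc of center $p$ and radius $\rho$ is $\mathbb B(p,\rho)$, and $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. A *determination* of an angle is a real number representing it modulo $2\pi$. All constants, including those in $O(\cdot)$, are absolute.

**Definition 1.** A *workspace* is the closure $\mathcal X$ of a bounded domain whose boundary consists of finitely many disjoint smooth Jordan curves, such that:

- at each boundary point, the two open tangent discs of radius $2$ miss $\partial\mathcal X$;
- $\mathbb B(0,100)\subset\mathcal X$.

Every smooth bounded domain containing $0$ satisfies both conditions in a small enough unit of length.

Let $d$ be the signed distance to $\partial\mathcal X$, positive inside. If $|d(p)|<2$, then $p=f(p)+d(p)\nu(p)$, where $f(p)$ is the unique nearest boundary point and $\nu$ is the unit normal pointing into $\mathcal X$. The field $\nu=\nabla d$ is constant along normals, and $\|\mathcal D\nu\|\le1/(2-|d|)$. The tangent $\tau=-i\nu$ defines the *forward* direction.

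**Definition 2.** The *spirality* $\sigma(\mathcal X)$ is the largest absolute net change of $\arg\nu$ or of $\arg p$ along a boundary arc of at most one lap.

### B. Hybrid Systems Framework

We use the solution concept of [4]. A solution is *complete* if its hybrid time domain is unbounded. The closed loop is

$$
\begin{aligned}
(\dot p,\dot\theta)&=(\kappa,\varpi)(p,\theta), &&(p,\theta)\in\mathcal F,\\
p^+=p,\quad\theta^+&\in G(p,\theta), &&(p,\theta)\in\mathcal J.
\end{aligned}\tag{1}
$$

**Definition 3.** A *sensor-based controller* has a state set $Q\subset\mathbb R^r$ and a sensing radius $\rho<\infty$. It assigns data (1) on $\mathcal X\times Q$ to every workspace, so that:

- S1) the data at $(p,\theta)$ depend on the workspace only through $\mathcal X\cap\mathbb B(p,\rho)$;
- S2) $|\kappa|\le1$;
- S3) from every point of $\mathcal X\times Q$ there is a complete solution in $\mathcal X\times Q$.

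It is a *$K$-mode controller* if $Q$ has $K$ elements and $\varpi=0$.

The dependence on $p$ is unrestricted. A controller that is undefined at some states can be frozen there to meet S3.

**Definition 4.** A hybrid arc $z=(p,\theta)$ is an *$\varepsilon$-solution* if:

- at almost every flow time, some $\hat z\in\mathcal F$ satisfies $|\hat z-z|\le\varepsilon$ and $|\dot z-(\kappa,\varpi)(\hat z)|\le\varepsilon$;
- at every jump, $p^+=p$, and some $\hat z\in\mathcal J$ satisfies $|\hat z-z|\le\varepsilon$ and $\theta^+\in G(\hat z)$.

For a $K$-mode controller, the mode is not perturbed.

Thus $\hat z=(\hat p,\hat\theta)$ is the measured state, and $\varepsilon$ bounds both the measurement error and the disturbance.

### C. Problem Statement and Motivation

A controller has *margin* $\varepsilon\in(0,1]$ in $\mathcal X$ if every maximal $\varepsilon$-solution starting in $\mathcal X\times Q$ is complete, keeps $p$ in $\mathcal X$, and eventually keeps $p$ in $\mathbb B(0,1)$.

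Let $\varepsilon^*(K,\sigma)$ be the supremum of the $\varepsilon$ for which some $K$-mode controller has margin $\varepsilon$ in every workspace of spirality at most $\sigma$. We seek the order of $\varepsilon^*(K,\sigma)$. We then compare it with the architecture of [1], in which $\theta$ flows and $G$ takes values in a finite set $\Theta$.

## III. Hybrid Feedback with Guaranteed Margins

### A. Common Structure

Define

$$
a(p)=-\frac{p^2}{|p|^2},\qquad \alpha(p)=\arg\frac{\nu(p)}{a(p)},
$$

the latter for $|d(p)|<2$. Note that $\cos\alpha=\langle a,\nu\rangle$.

Over a forward lap of an inner boundary, $\arg\nu$ changes by $-2\pi$ and $\arg a$ by $0$. On the outer boundary the changes are $2\pi$ and $4\pi$. Hence

$$
\alpha\text{ decreases by }2\pi\text{ over each forward lap of any boundary curve.}\tag{2}
$$

Both controllers combine three behaviors.

- *Homing* uses $\kappa=-p/2$ on $\mathcal X_h=\mathbb B(0,2)$.
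- *Cruising* uses $\kappa=a(p)$ on the set $\mathcal X_c$ of points of $\mathcal X$ with $|p|\ge1$ at which $d\ge\frac12$ or $\cos\alpha\ge\frac14$.
- *Wall following* uses

$$
\kappa=\tfrac14\tau+\tfrac12\operatorname{sat}\!\Big(\frac{\lambda(\beta)-d}{\eta}\Big)\nu .\tag{3}
$$

In (3), $\beta$ is a determination of $\alpha(p)$. The controllers differ in how they recover $\beta$, and in their choice of $\lambda$ and $\eta$.

The behaviors have reset values $\theta_h,\theta_c,\theta_w$. The *reset map* $G_o(p)$ contains

$$
\begin{cases}
\theta_h&\text{if }|p|\le\frac32,\\
\theta_c&\text{if }|p|\ge\frac32\text{ and }\big(d\ge\frac34\text{ or }\cos\alpha\ge\frac12\big),\\
\theta_w&\text{if }d\le\frac34\text{ and }\cos\alpha\le\frac12 .
\end{cases}
$$

In both designs, $\mathcal J$ is the closure of $(\mathcal X\times Q)\setminus\mathcal F$. Conditions S1 and S2 hold with $\rho=2$.

### B. Feedback with a Flowing Switching Variable

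Take $Q=\mathbb R$, $(\theta_h,\theta_c,\theta_w)=(0,\pi,3\pi)$, $G=G_o$, $\lambda\equiv\frac12$ and $\eta=\frac1{80}$. The flow set has three parts.

| Behavior | Part of $\mathcal F$ | $\varpi$ |
|---|---|---|
| Homing | $\mathcal X_h\times[-\frac12,\frac12]$ | $-\theta$ |
| Cruising | $\mathcal X_c\times[\pi-\frac12,\pi+\frac12]$ | $\pi-\theta$ |
| Wall following | $d\le1$, and $\alpha(p)$ has a determination $\beta\ge2\pi$ within $\frac{3\pi}4$ of $\theta$ | $\sin(\beta-\theta)$ |

Along a wall, $\theta$ locks onto the measured angle and counts its full turns. Errors therefore do not accumulate.

### C. Feedback with Finitely Many Modes

Here the mode stores a coarse value of $\beta$, and the distance to the wall stores the rest. Fix $N\ge1$ and $\Lambda\ge10$. Put $\eta=1/(8\Lambda)$, $b_q=4\pi-1+(q-1)\Lambda$, and

$$
\lambda(\beta)=\begin{cases}\frac12,&\beta\le b_1,\\[2pt] \frac12+2\eta\operatorname{dist}(\beta-b_1,\,2\Lambda\mathbb Z),&\beta\ge b_1.\end{cases}
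$$

For $\beta\ge b_1$ this is a triangle wave between $\frac12$ and $\frac34$. Define the windows

$$
I_0=[2\pi,\,b_1+\tfrac12],\qquad I_q=[b_q-\tfrac12,\,b_{q+1}+\tfrac12]\quad(1\le q\le N).
$$

There are $N+3$ modes. The modes $\theta_h$ and $\theta_c$ flow on $\mathcal X_h$ and $\mathcal X_c$. The others are wall modes $q=0,\dots,N$, with $\theta_w$ being mode $0$. Mode $q$ flows where $d\le1$ and $\alpha(p)$ has a determination $\beta\in I_q$. For $q\ge1$, this determination must also satisfy $|d-\lambda(\beta)|\le2\eta$.

For $q\ge1$, the function $\lambda$ has slope $\pm2\eta$ on $[b_q,b_{q+1}]$ and is $2\eta$-Lipschitz. Two distinct determinations $\beta,\beta'\in[b_q-1,b_{q+1}+1]$ therefore satisfy

$$
|\lambda(\beta)-\lambda(\beta')|\ge2\eta(2\pi-4)>4.5\,\eta.\tag{4}
$$

Since $I_0$ is shorter than $2\pi$, the value $\beta$ is unique in every wall mode.

For $1\le q\le N$, let $\mathcal S_q$ be the set of points where $\alpha$ has a determination with $|\beta-b_q|\le\frac34$ and $|d-\lambda(\beta)|\le\frac32\eta$. Put $\mathcal S_0=\mathcal S_{N+1}=\emptyset$. In wall mode $q$, the jump map contains:

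- $q+1$ if $p\in\mathcal S_{q+1}$, and $q-1$ if $p\in\mathcal S_q$ (*handovers*);
- $G_o(p)$, unless $p$ is interior to one of these two sets.

In the other two modes, $G=G_o$.

### D. Stability and Robustness

Resets, meaning jumps through $G_o$, divide a solution into *phases*. A phase is *fresh* if it begins with a reset.

**Lemma 1.** There is $c_0\in(0,1)$ such that the following hold for both controllers, every workspace, $0\le\varepsilon\le c_0\eta$, and every maximal $\varepsilon$-solution starting in $\mathcal X\times Q$.

- P1) The distance $d$ increases whenever $d\le\frac25$. Jumps are separated by a positive dwell time, and the solution is complete.
- P2) Cruising and wall phases have finite duration. A fresh homing phase never ends. In an endless homing phase, $\limsup|p|\le3\varepsilon$ and $\limsup|\theta-\theta_h|\le2\varepsilon$.
- P3) While cruising, $|\dot p-a(p)|\le\frac1{100}$. A fresh cruising phase lasts at least $\frac1{10}$ and is followed by a homing or wall phase.
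- P4) For the finite-mode controller, assume $3\sigma(\mathcal X)\le N\Lambda$. In a fresh wall phase, $f(p)$ moves forward along one boundary curve, and the determination $\bar\beta$ of $\alpha(f(p))$ nearest to $\beta$ is continuous. It starts in $[2\pi+1,4\pi-1]$, stays in $[2\pi-\frac1{20},\,4\pi-1+3\sigma(\mathcal X)]$, and ends within $\frac1{20}$ of $2\pi$. The phase ends with $d\ge\frac25$ and is followed by a cruising phase.

*Proof.* See Appendix A. ∎

In particular, S3 holds. The next lemma shows that the robot cannot cycle.

**Lemma 2.** Under the hypotheses of P4, the end points of any two fresh wall phases of an $\varepsilon$-solution are more than $10^{-3}$ apart.

*Proof.* See Appendix B. ∎

**Theorem 1.** In every workspace, the controller of Section III-B renders $(0,0)$ GAS on $\mathcal X\times\mathbb R$ and has margin $\varepsilon_0=c_0/80$. Every $\varepsilon_0$-solution starting in $\mathcal X\times\mathbb R$ jumps finitely often. If it starts with $\theta=\pi$, then $|\theta|\le3\sigma(\mathcal X)+5\pi$ throughout.

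*Proof.* By P1, maximal solutions are complete and stay in $\mathcal X$. By P2, either the first phase is an endless homing phase or a reset occurs.

After a reset, P3 and P4 show that cruising and wall phases alternate until homing begins. Since $\mathcal X$ is compact, Lemma 2 allows only finitely many wall phases. So the last phase is a homing phase, and P2 gives the margin.

For $\varepsilon=0$, P2 gives convergence to $(0,0)$. Near this point there are no jumps and the flow is a linear contraction, so the point is stable. The bound on $\theta$ follows from P4 and $|\theta-\bar\beta|<\pi$. ∎

**Theorem 2.** Let $K\ge4$ and $\sigma>0$, and choose $N=K-3$ and $\Lambda=\max\{10,3\sigma/N\}$. In every workspace of spirality at most $\sigma$, the $K$-mode controller of Section III-C renders $(0,\theta_h)$ GAS and has margin $\frac{c_0}{96}\min\{1,K/\sigma\}$.

*Proof.* We have $3\sigma\le N\Lambda$, so the preceding proof applies whenever $\varepsilon\le c_0\eta$. Since $N\ge K/4$, we have $\eta\ge\frac1{96}\min\{1,K/\sigma\}$. ∎

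*Remark 1.* Leaving a wall when an accumulated angle has unwound is Pledge's rule [14], and Lemma 2 adapts the non-crossing argument used for it in [17]. The field $a$ is a dipole field, familiar from nonholonomic navigation [19]. It is used here because its index at the destination is $2$. The radial field has index $1$, and with it the proof could not exclude loops around the destination.

*Remark 2.* The controller of Theorem 1 has the architecture of [1], but its jump set does not come from a synergistic navigation function. No such function can be sensor-based in all workspaces.

To see this, suppose each workspace carried a $C^1$ function $V(p,\theta)$ on $\operatorname{int}\mathcal X\times\mathbb R^r$ that has compact sublevel sets and satisfies S1. Take a disc $\Omega$ much larger than $\rho$ and far from $0$. Form two workspaces that join $\Omega$ to the destination through corridors leaving radially at opposite points. Each point of $\Omega$ is out of range of at least one corridor, so the two functions patch into one on $\operatorname{int}\Omega\times\mathbb R^r$, again with compact sublevel sets. In one of the two workspaces, its minimizer is an undesired critical point at which no change of $\theta$ lowers $V$.

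## IV. Optimality of the Margins

### A. Traps with Linear Turning

A *diagram* is a finite connected graph in which the two ends of each edge carry opposite compass directions, and no vertex uses a direction twice. The compass orders the edges at each vertex and thus defines faces.

Walk around a face, keeping it on the left. Count a left turn as $\pi/2$, a right turn as $-\pi/2$, and the reversal at a leaf as $-\pi$. A *maze* is a diagram that is planar for these orders and whose faces all have total turning $2\pi$, except for one outer face. By Euler's formula, the outer face has turning $-2\pi$. The *spread* of a maze is the largest absolute turning along part of one lap of a face.

By Tamassia's theorem [20], every maze has a crossing-free drawing by horizontal and vertical segments, with the prescribed directions and outer face.

An *automaton* has a finite state set, a start state and a table. Given the current state and the set of directions available at the current vertex, the table either halts or returns an available direction and a new state. Let $E$ be the set of states that it returns together with the direction east. A *trap* is a maze with a start vertex and a leaf on the outer face, called the *exit*, that the run never visits.

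**Proposition 1.** Every automaton has a trap of spread $O(|E|+1)$.

*Proof.* See Appendix C. ∎

### B. The Memory Needed for a Given Margin

We use the product Ramsey theorem [21] in the following form. Suppose the pairs of three-element subsets of an infinite set are colored with finitely many colors. Then, for every $m$, there are $m$-element sets $A_1,A_2$ such that all pairs formed by a triple of $A_1$ and a triple of $A_2$ have the same color. Using Ramsey's theorem to neutralize identifiers is a known device in distributed computing [22].

**Theorem 3.** There is a constant $C$ with the following property. Fix a sensor-based controller, $\varepsilon\in(0,1]$, $\theta_0\in Q$, and a set $Q_0\subset Q$ of $K\ge1$ points. Let $Q'$ be the set of points of $Q$ within $\varepsilon/2$ of $Q_0$. Then there are:

- a workspace with $\sigma(\mathcal X)\le CK/\varepsilon$;
- a point $p_0$ with $d(p_0)\ge100$;
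- an $\varepsilon$-solution from $(p_0,\theta_0)$ that never meets $\mathbb B(0,1)$, and that either is complete or takes $\theta$ outside $Q'$.

*Proof.* We reduce the controller to an automaton and apply Proposition 1.

*Step 1: corridors.* Let $D=8(\rho+1000)$. Consider a finite connected plane graph with axis-parallel edges, whose vertices lie in $D\mathbb Z^2$ and include $0$. Take the points within maximum-norm distance $200$ of it. Round each corner, within distance $20$, by a fixed smooth arc with monotone tangent and curvature at most $\frac12$. This gives a workspace whose boundary curves follow the faces of the graph.

The *gate* of a directed edge $vv'$ is the cross-section of its corridor at distance $D/4$ before $v'$. The *cell* of $v$ is the region around $v$ bounded by the gates of the edges leaving $v$. It contains the gates of the edges entering $v$. By the choice of $D$, everything sensed from this cell is determined by the positions of $v$ and its neighbors.

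*Step 2: local tables.* Choose at most $401/\varepsilon$ offsets such that every point of $[-200,200]$ is within $\varepsilon/2$ of one of them. A *state* is a triple consisting of a heading, an offset and an element of $Q_0$. At a vertex, it represents the corresponding closed-loop state on the gate by which the vertex is entered with that heading. An additional start state represents $(v,\theta_0)$.

Fix positive multiples $x^-<x<x^+$ and $y^-<y<y^+$ of $D$. We define a table. Given a set of directions and a state, choose a corridor workspace in which $v=(x,y)$ has exactly these directions, with its neighbors at the given coordinates. By S3, choose a complete solution from the represented point. Stop it when it first reaches a gate bounding the cell. Return the direction of that gate, and the state obtained by rounding the offset and $\theta$.

The table halts if no such gate is reached, or if $\theta\notin Q'$ on arrival. It also halts on inputs that cannot occur. By S1, each chosen piece is a solution in every corridor workspace with the same configuration at $v$.

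There are finitely many possible tables, and each has $|E|\le401K/\varepsilon$.

*Step 3: one table everywhere.* For each possible table, take a trap from Proposition 1. Prolong its exit by at most two bends, so that the last edge heads west. Surround the trap by a rectangle, and attach the exit to its west side. The former outer face now has turning $-2\pi+\pi+\pi+2\pi=2\pi$, so the result is a maze. Draw it and erase the rectangle. The exit is then the unique westmost vertex.

Let $m-2$ bound the number of vertices of these finitely many drawings. Color each pair of triples by its table, and obtain $A_1,A_2$ from the product Ramsey theorem. Take the drawing for their common table. Map its abscissas and ordinates increasingly into $A_1$ and $A_2$, avoiding the extreme elements. Finally, add edges from the exit west to the vertical axis, and from there south to $0$.

Let $\mathcal X$ be the resulting workspace. Along a boundary arc, its tangent turns by at most the spread plus a constant. Each boundary curve meets the negative real axis at most once, so $\arg p$ changes by at most $4\pi$. Hence $\sigma(\mathcal X)=O(K/\varepsilon)$.

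*Step 4: the perturbed solution.* Concatenate the chosen pieces along the run of the automaton, and call the result $\hat z$. It stays in the cells of the trap, far from $0$. By S2, each piece that reaches a gate lasts at least one unit of time.

At the time $t_i$ when a new piece begins, the end of the previous piece differs from the new initial value by a rounding error $e_i$, with $|e_i|\le\varepsilon$. On the new piece, put

$$
z=\hat z+\max\{0,\,1-(t-t_i)\}\,e_i,
$$

and drop the $\theta$-component of $e_i$ after the first jump. The correction vanishes by the end of the piece. Thus $z$ is an $\varepsilon$-solution with measured state $\hat z$. It is complete unless the run halts because $\theta\notin Q'$. For a $K$-mode controller we take $Q_0=Q$, so the mode is never rounded. ∎

**Theorem 4.** There are constants $c,C>0$ such that, for all $K\ge4$ and $\sigma>0$,

$$
c\min\{1,K/\sigma\}\le\varepsilon^*(K,\sigma)\le C\min\{1,K/\sigma\}.\tag{5}
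$$

Moreover, suppose a sensor-based controller with scalar $\theta$, perturbed as in Definition 4, has margin $\varepsilon$ in all workspaces of spirality at most $\sigma$. If $|\theta|\le M$ along all its $\varepsilon$-solutions in these workspaces that start from some fixed $\theta_0$, then $M\ge c\,\varepsilon^2\sigma-\varepsilon$.

*Proof.* The first inequality in (5) is Theorem 2. For the second, apply Theorem 3 with $Q_0=Q$. A margin $\varepsilon\ge CK/\sigma$ would fail in a workspace of spirality at most $\sigma$. Margins are also at most $1$ by definition.

For the last claim, let $Q_0$ be a maximal subset of $Q\cap[-M,M]$ with mutual distances exceeding $\varepsilon/2$. It has at most $4M/\varepsilon+1$ points, and $\theta$ cannot leave $Q'$. Theorem 3 then forces $\sigma<C(4M/\varepsilon+1)/\varepsilon$. ∎

*Remark 3.* The advantage of a flowing variable is that it has an unbounded range with a finite reset set. Filters, timers, or angles modulo $2\pi$ do not give a uniform margin when confined to a fixed bounded set, since Theorem 3 then applies with $Q'=Q$.

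## V. Conclusion

For speed-limited single integrators in unknown planar workspaces, the best margin with $K\ge4$ logic modes has order $\min\{1,K/\sigma\}$. One flowing angle with three reset values keeps a constant margin in all workspaces, and its range has the smallest possible order at that margin.

The results concern worst-case perturbations and workspaces of unrestricted diameter. The traps have small spirality but are very large. We do not determine the optimal margin under a diameter bound, under random noise, or in higher dimensions.

## Appendix

### A. Proof of Lemma 1

Take $c_0$ small. Wherever they are used, the values of $d,\nu,a,\alpha$ at $\hat p$ and at $p$ differ by $O(\varepsilon)$. Near the boundary, $|\nabla\arg a|=2/|p|\le0.021$. For the flowing controller, the three parts of $\mathcal F$ have separated $\theta$-ranges, so each phase has a single behavior.

*Wall estimates.* In a wall phase, let $\beta$ be the determination of $\alpha(p)$ nearest to the one used at $\hat z$. It is unique and continuous in time. This follows from $|\theta-\beta|\le\frac{3\pi}4+O(\varepsilon)$ for the flowing controller, from (4) in modes $q\ge1$, and from the length of $I_0$ in mode $0$.

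A handover preserves $\beta$. For $q\ge1$ this is again (4). For $q=0$, both candidates lie within $O(\varepsilon)$ of $[2\pi,4\pi-\frac14]$.

In every wall phase, $\beta\ge2\pi-O(\varepsilon)$ and $|\bar\beta-\beta|\le0.03$. Put $\xi=d-\lambda(\beta)$. From (3),

$$
\langle\dot p,\tau\rangle=\tfrac14+O(\varepsilon),\qquad \dot d=-\tfrac12\operatorname{sat}(\xi/\eta)+O(\varepsilon/\eta).
$$

So $f(p)$ moves forward at a speed bounded away from zero, and

$$
|\dot\beta|\le0.27,\qquad \tfrac{d}{dt}|\xi|\le-0.45\ \text{ whenever }|\xi|\ge\eta.\tag{6}
$$

*Proof of P1.* If $d\le\frac25$, then $\dot d\ge\frac14-O(\varepsilon)$ while cruising and $\dot d\ge\frac12-O(\varepsilon/\eta)$ along a wall. Homing takes place far from the boundary.

The thresholds of $G_o$ lie strictly inside those of $\mathcal F$, so a reset leaves the state at least a fixed distance from $\mathcal J$. At a handover from $q$ to $q+1$, the measured determination is at least $b_{q+1}+\frac12$, since otherwise $\hat z$ would be interior to $\mathcal F$. The new state is thus at least a fixed multiple of $\eta$ from $\mathcal J$. Downward handovers are symmetric. As velocities are bounded, a dwell time follows.

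The closed sets $\mathcal F$ and $\mathcal J$ cover $\mathcal X\times Q$, and $G$ is nonempty on $\mathcal J$. The flow map is bounded and continuous, and it points into $\mathcal X$ on $\partial\mathcal X$. Any $\varepsilon$-solution with bounded domain can therefore be prolonged by an unperturbed solution.

*Proof of P2 and P3.* While cruising, $\dot p=a(p)+O(\varepsilon)$, so

$$
\tfrac d{dt}\operatorname{Re}(1/p)\ge0.99/|p|^2 .
$$

Since $\mathcal X$ is bounded and $|1/p|\le2$, the phase ends. A wall phase ends by (2), because $\beta$ is bounded below.

While homing, $\frac d{dt}|p|\le-\frac12|p|+\frac32\varepsilon$. For the flowing controller, also $\frac d{dt}|\theta|\le-|\theta|+2\varepsilon$. These inequalities give the limits in P2 and keep a fresh homing phase away from $\mathcal J$.

A fresh cruising phase keeps $\theta$ within $2\varepsilon$ of $\theta_c$, and it starts at distance at least $\frac15-\varepsilon$ from $\mathcal X\setminus\mathcal X_c$. Hence it lasts at least $\frac1{10}$. At its end, $\hat p$ satisfies either $|\hat p|\le1$, or $d\le\frac12$ and $\cos\alpha\le\frac14$. In both cases $\theta_c\notin G_o(\hat p)$.

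*Proof of P4.* A fresh wall phase starts with $|\beta-3\pi|\le\frac{2\pi}3+O(\varepsilon)$ and $0\le d\le\frac34+\varepsilon$. Thus $\bar\beta$ starts in $[2\pi+1,4\pi-1]$. By (2) and the lower bound on $\beta$, the phase covers less than one lap. Since $\arg a=2\arg p+\pi$, Definition 2 gives $\bar\beta\le4\pi-1+3\sigma(\mathcal X)$.

By (6), the bound $|\xi|\le\eta$ is reached within time $1.2$ and then persists. During that time $\beta$ moves by less than $0.33$, so it stays at least $0.2$ away from both ends of $I_0$. Also, $d\le0.8$ throughout.

For the flowing controller, $\zeta=\theta-\beta$ obeys $\dot\zeta=-\sin\zeta-\dot\beta+O(\varepsilon)$. As $\sin(0.7\pi)>0.8$, the bound $|\zeta|\le0.7\pi$ persists.

For the finite-mode controller, a jump requires $\beta$ to be within $O(\varepsilon)$ of an end of the current window. The upper end of $I_N$ is not approached, because $3\sigma(\mathcal X)\le N\Lambda$. At every other end except $2\pi$, the point $\hat p$ is interior to the appropriate set $\mathcal S_q$, so the jump is a handover.

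For both controllers, the phase therefore ends with $\beta=2\pi+O(\varepsilon)$ and $|\xi|\le\eta$. Then $d\ge\frac25$ and $G_o(\hat p)=\{\theta_c\}$. ∎

### B. Proof of Lemma 2

Suppose two fresh wall phases end at $y$ and, later, at $y'$, with $|y-y'|\le10^{-3}$. Let $y_1$ be the point reached after cruising from $y$ for time $\frac1{10}$. By P3, the segment from $y'$ to $y_1$ makes an angle below $0.1$ with $a$ at each of its points. By P4, it lies in $\{d>0\}$.

We replace the motion from $y$ to $y'$ by a piecewise smooth curve and append this segment. The resulting curve $\Gamma$ avoids $0$ and passes through $y_1$ twice. On each piece we choose a continuous determination $\varphi$ of $\arg(\Gamma'/a)$.

Replace each cruising phase by a fine inscribed polygon, keeping $y_1$ as a vertex. Its sides lie in $\{d>0\}$, and we take $|\varphi|\le0.1$ on them and on the final segment.

Replace each wall phase by three pieces, using one small number $\mu>0$ for all phases.

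1. The *descent* runs along $-\nu$ from the initial point to depth $\mu\bar\beta$ inside the obstacle. Take $\varphi$ within $0.03$ of $\bar\beta-3\pi$, so that $|\varphi|\le\pi-0.9$.
2. The *track* is the curve $f-\mu\bar\beta\nu$, as $f$ runs over the boundary arc of the phase. Its tangent tends to $\tau$ as $\mu\to0$. Take $\varphi$ within $0.03$ of $\bar\beta-\frac{5\pi}2$.
3. The *ascent* runs along $\nu$ to the final point. Take $\varphi$ within $0.03$ of $\bar\beta-2\pi$, so that $|\varphi|\le0.1$.

We claim that any two values of $\varphi$ at the same point of the plane differ by less than $\pi$. This includes the two values at a corner.

- Two descents that meet have the same direction and $|\varphi|<\pi$, so their values agree. The other cases without tracks follow from the bounds above.
- Tracks do not meet polygon sides or the final segment.
- Coinciding track points have the same nearest boundary point and depth, hence the same $\bar\beta$.
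- Suppose a track with value $\bar\beta_1$ meets a descent or ascent with value $\bar\beta_2$. These values are congruent modulo $2\pi$, and comparing depths gives $2\pi-\frac1{20}\le\bar\beta_1\le\bar\beta_2\le4\pi-1$. So they are equal, and the values of $\varphi$ differ by at most $\frac\pi2+0.1$.

In particular, $\Gamma$ has no cusps and is locally injective. Its first self-intersection therefore cuts out a simple closed curve. By the claim, each exterior angle of this curve, including the closing one, equals the corresponding jump of $\varphi$.

The changes of $\varphi$ around the closed curve sum to zero. Its total turning thus equals the change of $\arg a$, which lies in $4\pi\mathbb Z$. But a simple closed piecewise smooth curve has total turning $\pm2\pi$, by the theorem of turning tangents [23]. This is a contradiction. ∎

### C. Proof of Proposition 1

We use induction on $k=|E|$. Substituting gadgets for edges is classical in trap constructions [11], [24]. Here each substitution removes a state and adds only a constant to the spread.

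If $k=0$, take one horizontal edge and start at its west end. Assume now that $k\ge1$.

*Wires.* A *wire* is obtained from a maze by deleting two leaves on the outer face. This must leave a dangling *input* edge pointing west and a dangling *output* edge pointing east. Its spread is that of the maze.

The outer face splits into two sides. Followed from input to output, they have the same turning $2\pi t$, and the integer $t$ is the *twist*. Twists add under the concatenation $VW$, in which $V$ comes first. Let $T$ and $\bar T$ be the paths with four left bends and four right bends. Their twists are $1$ and $-1$.

Let the automaton arrive through the input of $W$ in state $x\in E$. If it first leaves $W$ through the output, write $xW$ for its state then. Otherwise $xW$ is undefined. Call $W$ *regular* if $x\mapsto xW$ is a permutation of $E$.

For $W$ of twist $t$, let $U_W=\bar T^{\,t}$ if $t\ge0$, and $U_W=T^{|t|}$ otherwise. With $n=2\,k!$, define the wire

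$$
W^{-1}=U_W(WU_W)^{n-1}.
$$

It has twist $-t$. If $W,T,\bar T$ are regular, it induces the inverse of the permutation of $W$. Complete copies of $WU_W$ contribute nothing to the turning of a side. So the spread of $W^{-1}$ is bounded in terms of that of $W$, independently of $n$.

Every wire in Case 2 below is built from fixed pieces by a fixed number of operations: concatenation, inversion, adding leaves or bends, and closing a ring. Each operation gives a spread bounded in terms of the spreads of its parts. Hence an absolute constant $C_1$ bounds the spreads of all these wires.

**Case 1: some wire $W$ of spread at most $C_1$ is not regular.**

Put $V=WU_W$, which has twist zero and bounded spread. A run that crosses $V$ first crosses $W$, and its future is determined by its state at that moment. Hence $|EV|\le|EW|<k$.

Define a new automaton as follows. At a vertex, put a copy of $V$ on each horizontal edge, with its input at the west end. Run the old automaton until it reaches the far end of one of the incident edges, and return that direction and state. Halt if this never happens.

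The new automaton moves east only with states in $EV$, so the induction hypothesis gives a trap for it. Replace every horizontal edge of that trap by $V$. Since $V$ has twist zero, the result is a maze, and it is a trap for the old automaton.

A walk along a face contains at most two incomplete sides of copies of $V$, and complete sides contribute zero. The inner faces of the copies have bounded spread. The spread therefore grows by at most a constant.

**Case 2: every wire of spread at most $C_1$ is regular.**

*The fork.* Take a vertex with directions west, north and south, and bend its northern and southern edges to the east. This gives one input, a left output and a right output. Let $F_{\mathsf L}$ be the wire obtained by ending the right output in a leaf, and define $F_{\mathsf R}$ symmetrically. Both have twist zero.

By regularity, a run entering in state $x\in E$ first leaves through one of the two outputs. Call that output $\chi(x)\in\{\mathsf L,\mathsf R\}$. Append $F_{\mathsf L}^{-1}$ to the left output and $F_{\mathsf R}^{-1}$ to the right one, and call the result $\Phi$. A run entering $\Phi$ in state $x$ leaves through the output $\chi(x)$, again in state $x$.

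Form $\Psi$ from $\Phi$ by adding a second input. It heads east, makes two right bends, and enters the right output of $\Phi$ backwards. Number the terminals: $1$ is the original input, $2$ is the left output, and $3$ is the new input. Ending terminal $1$ in a leaf gives a wire $B$ from $3$ to $2$, of twist $-1$.

*Claim 1. If a run entering $\Psi$ at $3$ with a state in $E$ first leaves at $2$, in state $z$, then $\chi(z)=\mathsf R$.*

Otherwise, the run entering at $1$ in state $z$ also leaves at $2$ in state $z$. End terminal $2$ in a leaf. The two runs merge there, so they first leave through the same remaining terminal, or never leave. One of them therefore fails to cross from its own terminal to the other. Two bends turn that other terminal into an output. This gives a wire that is not regular, a contradiction.

*The ring.* Let $W$ be a wire, and let $Y$ be a wire of twist $-1$. Construct $O(W,Y)$ as follows.

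- Its input is terminal $1$ of $\Psi$.
- Terminal $2$ leads through $W$ into a second copy of $\Phi$.
- The right output of this copy leads through $W^{-1}YB^{-1}$ to terminal $3$.
- Its left output leads through $W^{-1}$ to the output of $O(W,Y)$.

The twists around the new cycle sum to $-1$, so the face on its right has turning $2\pi$. The input and output branch off on its left. Hence $O(W,Y)$ is a wire, and its twist is zero.

*Claim 2. Suppose $W$, $Y$ and $O(W,Y)$ are regular, $\chi(x)=\mathsf L$, and $\chi(xW)=\mathsf R$. Then $\chi(xY)=\mathsf R$. If also $\chi(xYW)=\mathsf L$, then $x\,O(W,Y)=xY$.*

The run entering in state $x$ passes terminal $2$, takes the right output of the second fork, and reaches terminal $3$ in state $xYB^{-1}$. Since $B$ is regular, it can neither stay in $\Psi$ nor first leave at $3$. Since the ring is regular, it cannot leave at $1$. It therefore leaves at $2$, in state $xY$, and Claim 1 gives $\chi(xY)=\mathsf R$. If $\chi(xYW)=\mathsf L$, it then exits the ring in state $xY$. This proves the claim.

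The same construction with left and right exchanged gives a mirror statement. For $Y$ of twist $1$, under the corresponding regularity assumptions,

$$
\chi(x)=\mathsf R\ \text{ and }\ \chi(xW)=\mathsf L\quad\Longrightarrow\quad\chi(xY)=\mathsf L.\tag{7}
$$

*Twisting does not change the choice.* Suppose that $\chi(x)=\mathsf L$ and $\chi(xT)=\mathsf R$. We use three rings.

1. Claim 2 for $Z=O(T,T^{-1})$ gives $\chi(xT^{-1})=\mathsf R$ and $xZ=xT^{-1}$.
2. The wire $ZT^{-1}$ has twist $-1$. Claim 2 for $O(T,ZT^{-1})$ gives $\chi(xT^{-2})=\mathsf R$.
3. Statement (7) at the state $xT^{-2}$, with $W=T^2$ and $Y=T$, gives $\chi(xT^{-1})=\mathsf L$.

The first and third conclusions contradict each other. So the permutation $T$ maps $\chi^{-1}(\mathsf L)$ into itself. Since $E$ is finite,

$$
\chi(xT)=\chi(x)\qquad\text{for all }x\in E.\tag{8}
$$

*The trap.* The last two vertices of $T$ form a vertical edge with an eastward edge at each end. The same is true of $\bar T$. The output of $T$ is the lower eastward edge, and that of $\bar T$ is the upper one.

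Start the automaton at the upper of the two vertices. If it never leaves this pair, then $T$, with leaves at both ends, is a trap. Otherwise, for one choice of $P\in\{T,\bar T\}$, it leaves through the output of $P$ in some state $x\in E$.

Suppose $\chi(x)=\mathsf L$. Connect $P$ to $\Phi$, and connect the left output of $\Phi$ through $TP^{-1}$ back to the input of $P$. End the right output in the exit leaf. The cycle has total twist $1$, so this is a maze of bounded spread with the exit on its outer face.

The run enters $\Phi$ successively in the states $x,xT,xT^2,\dots$. By (8), it takes the left output every time and never visits the exit. If $\chi(x)=\mathsf R$, exchange the two outputs and use $T^{-1}P^{-1}$ instead. This completes the induction. ∎
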